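\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Notation}[Theorem]{Notation}

\title[Optimal rates in cumulant-type Wasserstein bounds]{Optimal rates in cumulant-type Wasserstein bounds for infinitely divisible laws near a target with finitely supported L\'evy measure}
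\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ and $\nu$ be infinitely divisible for the same convolution (classical, free, Boolean or monotone), where $\nu$ is not a point mass and its L\'evy measure is supported on $m$ points. Let $\Ec$ be the sum of the absolute differences of their first $N$ cumulants, with $N=2m+2$ if the Gaussian part of $\mu$ is at least that of $\nu$, and $N=2m+4$ otherwise. When $\Ec\le1$, we prove that $W_p(\mu,\nu)^p\le C_\nu\,\Ec$ for $2\le p\le N$. We also find, for every such $\nu$, the worst-case order of $W_1(\mu,\nu)$ as $\Ec\to0$. It is $\Ec$, $\Ec\log(1/\Ec)$ or $\Ec^{1/2}$, and in the free and monotone cases it is $\Ec$ exactly when $\nu$ has no atoms. The number of cumulants cannot be reduced.
\end{abstract}

\maketitle

\section{Introduction}

In some families of probability measures, finitely many moments are enough to detect convergence in distribution. The best known example is the fourth-moment theorem of Nualart and Peccati \cite{NuP} for Wiener chaos. Another is given by the infinitely divisible laws for the classical, free, Boolean and monotone convolutions, denoted by $\ast$, $\boxplus$, $\uplus$ and $\rhd$. This paper determines the speed of that convergence in the $p$-Wasserstein distances $W_p$.

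Let $\circledast\in\{\ast,\boxplus,\uplus,\rhd\}$. A $\circledast$-infinitely divisible law with finite variance is described by its \emph{canonical pair} $(a,\rho)$, where $a\in\R$ and $\rho$ is a finite measure on $\R$; see Section \ref{sec:pairs}. Its $\circledast$-cumulants, as far as they exist, are
\begin{equation}\label{eq:cum}
\kappa_1=a\qquad\text{and}\qquad\kappa_{n+2}=m_n[\rho]:=\int_\R x^n\,\rho(dx),\quad n\ge0 .
\end{equation}
The $\circledast$-Gaussian law $g^\circledast_{\sigma^2}$ has pair $(0,\sigma^2\delta_0)$. It is the normal, semicircle, symmetric Bernoulli or arcsine law, respectively.

\begin{Notation}\label{not:main}
Throughout, $\mu$ and $\nu$ are $\circledast$-infinitely divisible with canonical pairs $(a,\rho_\mu)$ and $(b,\rho_\nu)$, where
\[
\rho_\mu=\sigma^2\delta_0+x^2\eta(dx)\qquad\text{and}\qquad\rho_\nu=\zeta^2\delta_0+x^2\Delta(dx)\neq0 .
\]
Here $\sigma,\zeta\ge0$, and the L\'evy measures $\eta$ and $\Delta$ live on $\R\setminus\{0\}$. The support of $\Delta$ consists of $m\ge0$ points, while $\eta$ may have infinite mass. We say that the Gaussian parts are \emph{ordered} if $\zeta\le\sigma$, and we put
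\[
N=\begin{cases}2m+2,&\text{if }\zeta\le\sigma,\\ 2m+4,&\text{if }\zeta>\sigma,\end{cases}
\qquad\qquad
\Ec=\Ec_\nu[\mu]=\sum_{n=1}^{N}\big|\kappa_n[\mu]-\kappa_n[\nu]\big| .
\]
\end{Notation}

The qualitative result is due to Arizmendi.

\begin{Theorem}[{\cite[Section 4]{Ar}}]
Let $\circledast\in\{\ast,\boxplus,\uplus,\rhd\}$ and suppose that $\rho_\nu$ has $k$ atoms. A sequence of $\circledast$-infinitely divisible laws whose first $2k+2$ moments converge to those of $\nu$ converges weakly to $\nu$.
\end{Theorem}

Several rates are known for a Gaussian target and $\mu$ of mean zero and variance one. Arizmendi and Jaramillo \cite{AJ} bounded the Kolmogorov distance by $C\kappa_4[\mu]^{1/2}$ in the classical and free cases. In the Boolean case, C\'ebron and Pan \cite{CP} obtained the bound $\kappa_4[\mu]^{1/2}$ for $W_1$, and for $W_2$ when $\mu$ is symmetric. A quantitative monotone fourth-moment theorem was proved by Arizmendi, Banna and Tseng \cite[Theorem 4.5]{ABT}. See also \cite{Ce} for $W_2$ bounds in Wigner chaos. For non-Gaussian targets, the closest precedent is the following theorem of Jaramillo and Vazquez-Becerra. It concerns the non-commutative Wasserstein distance $\mathcal W_{nc,p}$ of \cite{BV}, which satisfies $\mathcal W_{nc,p}\le W_p$.

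\begin{Theorem}[\cite{JV}]\label{thm:JV}
Let $\circledast\in\{\ast,\boxplus,\uplus\}$. Suppose that $\eta$ is finite and non-zero, that $\zeta\le\sigma$, and that $\mu$ has $2m+4$ finite moments. If the sum below is at most one, then
\[
\mathcal W_{nc,1}(\mu,\nu)\le C(\Delta,m_2[\mu])\Big(\sum_{n=1}^{2m+4}\big|\kappa_n[\mu]-\kappa_n[\nu]\big|\Big)^{1/2}.
\]
\end{Theorem}

The monotone case is left open in \cite{JV}. Our main result covers it, removes the ordering assumption, and replaces the square root by the correct rate for each target.

\begin{Theorem}\label{thm:main}
Let $\circledast\in\{\ast,\boxplus,\uplus,\rhd\}$, and let $\mu,\nu$ be as in Notation \ref{not:main}. Suppose that $m_N[\mu]<\infty$ and $\Ec\le1$. There is a constant $C$, depending only on $\nu$, such that
\begin{equation}\label{eq:Wp}
W_p(\mu,\nu)^p\le C\,\Ec\qquad\text{for }2\le p\le N,
\end{equation}
and
\begin{equation}\label{eq:W1}
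W_1(\mu,\nu)\le C\,\omega(\Ec),
\end{equation}
where $\omega$ is given by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
&\omega(\eps)=\eps&\omega(\eps)=\eps\log(e/\eps)&\omega(\eps)=\eps^{1/2}\\ \hline
\ast&0<\zeta\le\sigma&\text{never}&\zeta=0\text{ or }\zeta>\sigma\\
\boxplus&\zeta>0\text{ or }\Delta[\R]\ge1&\text{never}&\zeta=0\text{ and }\Delta[\R]<1\\
\uplus&\text{never}&\text{never}&\text{always}\\
\rhd&\zeta>0&\zeta=0\text{ and }b\ne m_1[\Delta]&\zeta=0\text{ and }b=m_1[\Delta]
\end{array}
\]
If $p=2$, $\zeta\le\sigma$ and $\circledast\ne\rhd$, the constant in \eqref{eq:Wp} can be chosen to depend only on $\Delta$ and an upper bound for $m_2[\mu]$.
\end{Theorem}

\begin{Remark}
The last assertion contains Theorem \ref{thm:JV}, with the larger distance $W_2$ and two fewer cumulants, although our constants are not explicit. The proofs also show that the table can be read in terms of atoms. For $\boxplus$ and $\rhd$, the rate is linear exactly when $\nu$ has no atoms. A monotone target with $\zeta=0$ has a single atom, and the rate is $\Ec^{1/2}$ or $\Ec\log(e/\Ec)$ according to whether this atom is at the origin or not.
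\end{Remark}

The next theorem shows that the rates and the number of cumulants are optimal.

\begin{Theorem}\label{thm:sharp}
Fix $\circledast\in\{\ast,\boxplus,\uplus,\rhd\}$ and $\nu$ as in Notation \ref{not:main}.
\begin{enumerate}
\item[(a)] There is a sequence of $\circledast$-infinitely divisible laws $\mu$ with $0<\Ec\to0$ along which $W_1(\mu,\nu)\ge c\,\omega(\Ec)$ for some $c>0$. It can be taken with $\zeta\le\sigma$. If $\circledast=\ast$ and $\zeta>0$, it can also be taken with $\zeta>\sigma$.
\item[(b)] If $\circledast\ne\ast$, there is a sequence with $0<\Ec\to0$ along which $W_p(\mu,\nu)^p\ge c\,\Ec$ for all $p\ge1$. If $\circledast=\ast$, the same holds with $\Ec^{1+\delta}$ in place of $\Ec$, for any given $\delta>0$.
\item[(c)] Some $\circledast$-infinitely divisible $\mu\neq\nu$ with $\zeta\le\sigma$ has the same first $2m+1$ cumulants as $\nu$. If $\zeta>0$, some $\circledast$-infinitely divisible $\mu\ne\nu$ has the same first $2m+3$ cumulants as $\nu$.
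\end{enumerate}
\end{Theorem}

For Gaussian targets we obtain a counterpart of the optimal fourth-moment theorem of Nourdin and Peccati \cite{NoP} for Wiener chaos.

\begin{Corollary}
Let $\circledast\in\{\boxplus,\rhd\}$, and let $\mu$ be $\circledast$-infinitely divisible with mean zero, variance one and finite fourth moment. Then, with an absolute constant $C$,
\[
W_1(\mu,g_1^\circledast)\le C\big(|\kappa_3[\mu]|+\kappa_4[\mu]\big).
\]
If $\eta$ is supported in $[-T,T]$, the reverse inequality holds with a constant depending only on $T$.
\end{Corollary}

Indeed, the upper bound is the case $m=0$ of \eqref{eq:W1} when $\Ec\le1$, and it is trivial otherwise. For the lower bound, $\kappa_n[\mu]=m_n[\mu]-m_n[g_1^\circledast]$ for $n=3,4$, and both supports are bounded in terms of $T$. Note that $|\kappa_3|\le\kappa_4^{1/2}$, and that the bound is of order $\kappa_4$ for symmetric laws.

As in \cite{JV}, the starting point is a non-negative polynomial vanishing on the support of the target's L\'evy measure. We combine it with Hermite interpolation, a standard device for comparing moments (see \cite{WY}), to show that $\rho_\mu-\rho_\nu$ is of order $\Ec$ on $C^2$ test functions. A transport plan between $\rho_\mu$ and $\rho_\nu$ may cost $\Ec^{1/2}$, so the main task is to pass to $\mu-\nu$ without one. In the free case we differentiate the distribution function along a segment of canonical pairs. In the monotone case we view the flow defining $\mu$ as the flow defining $\nu$, run for a perturbed complex time.

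Section \ref{sec:prelim} collects the facts on transforms that we need, and Section \ref{sec:W} contains two estimates for Wasserstein distances. Theorems \ref{thm:main} and \ref{thm:sharp} are proved in Sections \ref{sec:proof} and \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Infinitely divisible distributions}\label{sec:pairs}

For $z\notin\R$ let $e_z(x)=(z-x)^{-1}$. The Cauchy transform of a finite signed measure $\rho$ is $G_\rho(z)=\int e_z\,d\rho$. For a probability measure $\lambda$, the function $F_\lambda=1/G_\lambda$ maps the upper half-plane $\C^+$ into itself and satisfies
\begin{equation}\label{eq:pick}
\im F_\lambda(z)\ge\im z\qquad\text{and}\qquad|F_\lambda'(z)|\le\frac{\im F_\lambda(z)}{\im z}.
\end{equation}
The second inequality is the Schwarz--Pick lemma.

Given a pair $(a,\rho)$, put $A=a+G_\rho$. The $\circledast$-infinitely divisible law $\lambda$ with this canonical pair is defined as follows.
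\begin{itemize}
\item[($\ast$)] Its characteristic function is $\exp\big(iat+\int(e^{itx}-1-itx)x^{-2}\rho(dx)\big)$.
\item[($\uplus$)] $F_\lambda(z)=z-A(z)$.
\item[($\boxplus$)] $F_\lambda(z)$ is the unique solution $u\in\C^+$ of $u+A(u)=z$.
\item[($\rhd$)] $F_\lambda=F_1$, where $\partial_tF_t(z)=-A(F_t(z))$ and $F_0(z)=z$.
\end{itemize}
These formulas give all the $\circledast$-infinitely divisible laws with finite variance; see \cite{Sa,SW,Ma,Mu,Ha}. For even $n\ge2$, the moment $m_n[\lambda]$ is finite if and only if $m_{n-2}[\rho]$ is finite, and then \eqref{eq:cum} holds up to order $n$; see \cite{Sa,Ak,BG,Ha,HS}. The difference $m_n[\lambda]-\kappa_n[\lambda]$ is a universal polynomial in the cumulants of lower order. If $\circledast\neq\ast$ and $\rho$ is supported in $[-T,T]$, then the support of $\lambda$ is bounded in terms of $|a|$, $\rho[\R]$ and $T$.

In the monotone case, $F_t=F_{\lambda_t}$, where $\lambda_t$ has pair $(ta,t\rho)$. Each $F_t$ is injective, $\im F_t(z)$ is non-decreasing in $t$, and
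\begin{equation}\label{eq:flow}
A(F_t(z))=A(z)F_t'(z).
\end{equation}
We write $A_\mu=a+G_{\rho_\mu}$ and $A_\nu=b+G_{\rho_\nu}$. When $\zeta=0$, we have $A_\nu(0)=b-m_1[\Delta]$ and $A_\nu'(0)=-\Delta[\R]$.

\subsection{Divided differences}

The divided differences of a function $f\in C^n(\R)$ and of $e_z$ satisfy
\begin{equation}\label{eq:dd}
|f[y_0,\dots,y_n]|\le\frac{\|f^{(n)}\|_\infty}{n!}\qquad\text{and}\qquad e_z[y_0,\dots,y_n]=\prod_{j=0}^ne_z(y_j).
\end{equation}
The span of $\{e_z:z\notin\R\}$ is dense in $C^n_0(\R)$, the space of functions that vanish at infinity together with their first $n$ derivatives. Indeed, a continuous functional annihilating this span is a distribution whose Poisson integral is zero. Linear identities that are continuous on $C_0^n(\R)$ can therefore be checked on the functions $e_z$.

For a probability measure $\lambda$ and $q\in\R$, the law $\lambda\uplus\delta_q$ has reciprocal Cauchy transform $F_\lambda-q$. Its mean is that of $\lambda$ plus $q$, and its variance is that of $\lambda$. We use the Markov kernel
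\[
\Kc_\lambda f(q)=\int f\,d(\lambda\uplus\delta_q),\qquad\text{for which}\qquad\Kc_\lambda e_z=e_{F_\lambda(z)} .
\]
Kernels of this type appear in \cite{Bi,FM}.

\begin{Lemma}\label{lem:kernel}
If $f\in C^n_0(\R)$, then $\Kc_\lambda f\in C^n_0(\R)$ and $\|(\Kc_\lambda f)^{(n)}\|_\infty\le\|f^{(n)}\|_\infty$.
\end{Lemma}

\begin{proof}
For $f=e_z$, both sides of
\[
(\Kc_\lambda f)^{(n)}(q)=n!\int f[y_0,\dots,y_n]\,d(\lambda\uplus\delta_q)^{\otimes(n+1)}
\]
equal $n!\,(F_\lambda(z)-q)^{-n-1}$. The claim follows from linearity, \eqref{eq:dd} and density.
\end{proof}

\section{Wasserstein distances}\label{sec:W}

Recall that $W_p(\lambda,\lambda')^p$ is the infimum of $\E|X-Y|^p$ over all couplings of $\lambda$ and $\lambda'$, and that the quantile coupling is optimal for all $p\ge1$ at once. The distance $W_1$ is the $L^1$ distance between the distribution functions, and also the supremum of $\int f\,d(\lambda-\lambda')$ over $1$-Lipschitz $f$. For laws with finite variance and equal means, Rio's inequality \cite{Ri} reads
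\begin{equation}\label{eq:rio}
W_2(\lambda,\lambda')^2\le4\sup\Big\{\int f\,d(\lambda-\lambda'):\ f'\text{ is $1$-Lipschitz}\Big\};
\end{equation}
the constant is from \cite[Theorem 3.1]{BB}. To allow different means, put $\|f\|_\bullet=|f'(0)|+\|f''\|_\infty$ and
\[
\Zc(\lambda,\lambda')=\sup\Big\{\Big|\int f\,d(\lambda-\lambda')\Big|:\ f\in C_c^\infty(\R),\ \|f\|_\bullet\le1\Big\}.
\]
Mollifying and truncating $f-f(0)$ shows that $|\int f\,d(\lambda-\lambda')|\le C\|f\|_\bullet\,\Zc(\lambda,\lambda')$, with $C$ absolute, whenever $f'$ is Lipschitz and the variances are finite.

\begin{Lemma}\label{lem:Z}
In the setting of Theorem \ref{thm:main}, suppose that $\Zc(\mu,\nu)\le C_0\Ec$. Then $W_2(\mu,\nu)^2\le C\Ec$, where $C$ depends only on $C_0$ and a bound for $m_2[\mu]$. If $\nu$ is supported in $[-L,L]$, then \eqref{eq:Wp} holds and
\begin{equation}\label{eq:tail}
\int_{|x|\ge L+1}x^N\,\mu(dx)\le C\Ec ,
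\end{equation}
with constants depending on $C_0$, $L$ and $\nu$.
\end{Lemma}

\begin{proof}
We have $|a-b|\le\Ec\le1$. Translating $\mu$ by $b-a$ moves it by at most $\Ec$ in $W_2$, and changes $\int f\,d\mu$ by at most $\Ec(2+m_2[\mu]^{1/2})\|f\|_\bullet$. The first claim follows from \eqref{eq:rio}, where one may assume $f'(0)=0$.

Let $0\le\varphi\le1$ be smooth, equal to $1$ on $[-L,L]$ and supported in $[-L-1,L+1]$. Then
\[
\int x^N(1-\varphi)\,d\mu=m_N[\mu]-m_N[\nu]-\int x^N\varphi\,d(\mu-\nu)\le C\Ec,
\]
which gives \eqref{eq:tail}. Finally, for $|y|\le L$ and $2\le p\le N$,
\[
|x-y|^p\le(2L+1)^{N-2}|x-y|^2+(2x)^N\mathbf 1_{\{|x|\ge L+1\}} .
\]
Integrating against the optimal coupling yields \eqref{eq:Wp}.
\end{proof}

The second estimate is a standard consequence of the Helffer--Sj\"ostrand formula; see \cite[Section 2.2]{Da} for that formula. We write $z=x+iy$, and fix an even smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$.

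\begin{Lemma}\label{lem:HS}
Let $M\ge2$, $0<h\le\frac14$ and $\Rc_h=\{z:|x|\le M,\ h\le y\le1\}$. If $\lambda,\lambda'$ are probability measures and $f$ is smooth, real and supported in $[-M+1,M-1]$, then
\begin{align}
\Big|\int f\,d(\lambda-\lambda')\Big|&\le C_M\|f''\|_\infty\Big(h+\int_{\Rc_h}y\,|G_\lambda-G_{\lambda'}|\,dx\,dy\Big),\label{eq:HS2}\\
\Big|\int f\,d(\lambda-\lambda')\Big|&\le C_M\|f'\|_\infty\Big(h+\int_{\Rc_h}|G_\lambda-G_{\lambda'}|\,dx\,dy\Big).\label{eq:HS1}
\end{align}
\end{Lemma}

\begin{proof}
If $\tilde f$ is a smooth compactly supported extension of $f$ that commutes with complex conjugation, then
\[
\int f\,d(\lambda-\lambda')=-\frac2\pi\re\int_{\C^+}\bar\partial\tilde f\,(G_\lambda-G_{\lambda'})\,dx\,dy .
\]
For \eqref{eq:HS2}, take $\tilde f=(f(x)+iyf'(x))\chi(y)$. Then $|\bar\partial\tilde f|\le C_M\,y\|f''\|_\infty$, and on $\{y<h\}$ we use $y|G_\lambda-G_{\lambda'}|\le2$.

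For \eqref{eq:HS1}, assume $\|f'\|_\infty=1$. Mollifying at scale $h$ changes the left side by at most $2h$ and gives $\|f''\|_\infty\le C/h$, with support in $[-M,M]$. Take $\tilde f=f(x)\chi(y)+iyf'(x)\chi(y/2h)$, so that $|\bar\partial\tilde f|\le C_M$. On $\{y<h\}$ we have $2\bar\partial\tilde f=iyf''(x)$, so only the imaginary parts of the Cauchy transforms contribute there. Since $\int|\im G_\lambda(x+iy)|\,dx=\pi$, this strip contributes at most $Ch$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first decompose $\rho_\mu$, and then treat the four convolutions in turn. Since $W_1\le W_2$, the last column of the table follows from \eqref{eq:Wp}.

\begin{Notation}
Let $S$ be the support of $\rho_\nu$, and $w_s=\rho_\nu[\{s\}]$. Put $S'=S\setminus\{0\}$ in the ordered case and $S'=S$ otherwise, so that $N=2|S'|+2$. Fix $r\in(0,\frac14]$ such that the points of $S\cup\{0\}$ are at mutual distance at least $4r$, and put $J_s=[s-r,s+r]$. Further smallness conditions on $r$, depending only on $\nu$, are imposed below. The letters $c,C$ denote positive constants depending only on $\nu$ and $r$.
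\end{Notation}

\begin{Lemma}\label{lem:dec}
There are positive measures $\rho_\star$ and $\rho_s$, $s\in S$, such that $\rho_\mu=\rho_\star+\sum_{s\in S}\rho_s$, each $\rho_s$ is supported in $J_s$, and
\begin{equation}\label{eq:dec}
\int(1+x^{N-2})\,d\rho_\star\le C\Ec,\qquad
\Big|\int\varphi\,d\rho_s-w_s\varphi(s)\Big|\le C\Ec\,\|\varphi\|_{C^2(J_s)}
\end{equation}
for all $\varphi\in C^2(J_s)$. If $0\in S\setminus S'$, then $\rho_0=\zeta^2\delta_0$. In the ordered case, $C$ depends only on $\Delta$ and $r$.
\end{Lemma}

\begin{proof}
In the ordered case, subtract $\zeta^2\delta_0$ from $\rho_\mu$ and $\rho_\nu$. Otherwise leave them unchanged. The resulting measures $\rho'_\mu$ and $\rho'_\nu$ are positive, and $\rho_\nu'$ has support $S'$. For $s\in S'$, let $\rho_s$ be the restriction of $\rho_\mu'$ to $J_s$, and let $\rho_\star$ be the rest of $\rho'_\mu$.

By \eqref{eq:cum}, we have $|\int q\,d(\rho_\mu'-\rho_\nu')|\le C\Ec$ for polynomials $q$ of degree at most $N-2$ with bounded coefficients. With $Q(x)=\prod_{s\in S'}(x-s)$, this gives $\int Q^2\,d\rho'_\mu\le C\Ec$. Outside $\bigcup_{s\in S'}J_s$ we have $Q^2\ge c(1+x^{N-2})$, and the first bound follows.

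Now let $s\in S'$ and $\|\varphi\|_{C^2(J_s)}\le1$, and extend $\varphi$ by zero. Let $q$ be the polynomial of degree less than $2|S'|$ with $q=\varphi$ and $q'=\varphi'$ on $S'$. Its coefficients are bounded. Moreover $|\varphi-q|\le CQ^2$ on $\R$, by Taylor's formula on the intervals and by the lower bound for $Q^2$ outside them. Hence $|\int\varphi\,d(\rho_\mu'-\rho_\nu')|\le C\Ec$.
\end{proof}

In particular, $\Ec=0$ forces $\mu=\nu$. If $\Ec$ is bounded below by a positive constant, the theorem follows from $W_p(\mu,\nu)\le W_p(\mu,\delta_0)+W_p(\delta_0,\nu)$ and $\Ec\le1$. We therefore assume that $\Ec$ is positive and small, and in particular that $w_s':=\rho_s[\R]\ge w_s/2$ for all $s$.

Every probability measure is $\uplus$-infinitely divisible. Applying the Boolean formula to $\rho_s/w'_s$, and estimating its mean and variance by \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:maassen}
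\frac{w_s'}{G_{\rho_s}(z)}=z-s-a_s-G_{\tau_s}(z),\qquad|w_s'-w_s|+|a_s|+\tau_s[\R]\le C\Ec,
\end{equation}
for some $a_s\in\R$ and some positive measure $\tau_s$. Finally, put $\xi=\rho_\mu-\rho_\nu$, and for $t\in[0,1]$ let $\mu^t$ be the law with canonical pair $(b+t(a-b),\rho^t)$, where $\rho^t=\rho_\nu+t\xi$.

\subsection{The classical case}\mbox{}

\noindent\textbf{Step I.} We prove \eqref{eq:Wp} by coupling the jumps, as in \cite{MR}. Since $|x|^p\le x^2+x^N$, it suffices to take $p\in\{2,N\}$. By subadditivity of $W_p$ under $\ast$, we may compare the factors given by Lemma \ref{lem:dec} one at a time. The drifts differ by at most $\Ec$.

A centered variable whose cumulants of orders $2,\dots,N$ are $O(\Ec)$ has $p$-th moment $O(\Ec)$. This handles the factor with pair $(0,\rho_\star)$. For $s\in S\setminus\{0\}$, the pair $(0,\rho_s)$ is realized by $\int x\,d\Pi$, where $\Pi$ is a compensated Poisson measure of intensity $x^{-2}\rho_s$. The variable $\int(x-s)\,d\Pi$ has cumulants $\int(x-s)^nx^{-2}d\rho_s=O(\Ec)$. The variable $\int s\,d\Pi$ is $s$ times a centered Poisson variable of parameter $w_s/s^2+O(\Ec)$. It can be coupled with the corresponding factor of $\nu$ so that the difference is $\pm s$ times a centered Poisson variable of parameter $O(\Ec)$. This proves \eqref{eq:Wp} in the ordered case, with a constant depending only on $\Delta$.

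If $\zeta>\sigma$, the law $\lambda$ with pair $(0,\rho_0)$ remains. Bobkov \cite{Bo} proved that, if $Y_1,\dots,Y_n$ are independent and centered with $\sum\E Y_j^2=1$, then the $W_p$ distance from the law of their sum to $g^\ast_1$ is at most $c_p(\sum\E|Y_j|^{p+2})^{1/p}$. Apply this to the normalized $n$-th convolution roots of $\lambda$, and let $n\to\infty$. As $p$ is even, we get
\[
W_p(\lambda,g^\ast_{w_0'})^p\le c_p^p\,\frac{m_p[\rho_0]}{w_0'}\le C\Ec .
\]
Also $W_p(g^\ast_{w_0'},g^\ast_{\zeta^2})\le C\Ec$, by dilation. This proves \eqref{eq:Wp}.

\medskip\noindent\textbf{Step II.} Suppose $0<\zeta\le\sigma$, and let $f\in C_c^\infty(\R)$ with $\|f'\|_\infty\le1$. With $f_t(x)=\int f(x+y)\,\mu^t(dy)$, Fourier inversion gives
\[
\int f\,d(\mu-\nu)=\int_0^1\Big((a-b)f_t'(0)+\int f_t[0,0,x]\,\xi(dx)\Big)dt .
\]
Each $\mu^t$ has $g^\ast_{\zeta^2}$ as a convolution factor, so the first four derivatives of $f_t$ are bounded by $C$. Thus $x\mapsto f_t[0,0,x]$ is bounded in $C^2(\R)$, and \eqref{eq:dec} gives $W_1(\mu,\nu)\le C\Ec$.

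\subsection{The Boolean case}

On $\C\oplus L^2(\rho_\mu)$, consider the self-adjoint operator
\[
X(v,\varphi)=\Big(av+\int\varphi\,d\rho_\mu,\ v+x\varphi\Big).
\]
One checks that $(z-X)^{-1}(1,0)=G_\mu(z)\,(1,e_z)$. So $\mu$ is the spectral measure of the vector $(1,0)$. Also $G_\mu G_{\rho_s}=G_{\alpha_s}$, where $\alpha_s$ is the mixed spectral measure of $(1,0)$ and $(0,d\rho_s/d\rho_\mu)$. The second vector has squared norm at most $w_s'$, so the Cauchy--Schwarz inequality gives
\[
\int(1+|y|)\,d|\alpha_s|\le\sqrt{w_s'}\,\big(1+m_2[\mu]^{1/2}\big).
\]
In the same way, $G_\nu(z)/(z-s)=G_{\beta_s}(z)$ with $\int(1+|y|)\,d|\beta_s|\le w_s^{-1/2}(1+m_2[\nu]^{1/2})$.

By \eqref{eq:maassen}, $G_{\rho_s}-w_s'/(z-s)=G_{\rho_s}(a_s+G_{\tau_s})/(z-s)$. Put $\tau_\star=\rho_\star+\sum_{s\in S'}(w_s'-w_s)\delta_s$. Then
\[
G_\mu-G_\nu=G_\mu G_\nu(A_\mu-A_\nu)=G_\mu G_\nu\,(a-b+G_{\tau_\star})+\sum_{s\in S'}G_{\alpha_s}G_{\beta_s}(a_s+G_{\tau_s}).
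\]
By \eqref{eq:dd} and density, for $f\in C_c^\infty(\R)$ the integral $\int f\,d(\mu-\nu)$ is a sum of $|S'|+1$ terms of the form
\[
\iint\Big(a'f[y,y']+\int f[y,y',x]\,\tau(dx)\Big)\alpha(dy)\,\beta(dy'),\qquad|a'|+|\tau|[\R]\le C\Ec .
\]
Since $|f[y,y']|\le\|f\|_\bullet(1+|y|+|y'|)$ and $|f[y,y',x]|\le\|f\|_\bullet$, we obtain $\Zc(\mu,\nu)\le C\Ec$. Lemma \ref{lem:Z} yields \eqref{eq:Wp}. In the ordered case, the constants for $p=2$ and the smallness required of $\Ec$ involve only $\Delta$, $m_2[\mu]$ and $m_2[\nu]$. The last of these is bounded in terms of $m_2[\mu]$, because $\Ec\le1$.

\subsection{The free case}

Choose $r$ so that also $3r\le(w_s/2)^{1/2}$ for all $s\in S'$.

\medskip\noindent\textbf{Step I.} We derive a formula for $D(y)=\mu[(y,\infty)]-\nu[(y,\infty)]$. For $z\in\C^+$, write $u=F_{\mu^t}(z)$ and $B=A_\mu-A_\nu$, so that
\begin{equation}\label{eq:sub}
u+A_\nu(u)+tB(u)=z .
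\end{equation}
Taking imaginary parts gives
\begin{equation}\label{eq:less1}
\int\frac{\rho^t(dx)}{|u-x|^2}<1 .
\end{equation}
Thus $|A_\nu'(u)+tB'(u)|<1$. The implicit function theorem gives $\partial_tu=-B(u)\,\partial_zu$, and so $\partial_tG_{\mu^t}(z)=u^{-2}B(u)\,\partial_zu$. The function
\[
\psi_u(x)=\frac{\log(1-x/u)+x/u}{x^2},\qquad\psi_u(0)=-\frac1{2u^2},
\]
satisfies $\partial_u\psi_u(x)=u^{-2}(u-x)^{-1}$. Therefore
\begin{equation}\label{eq:log}
\int\log(z-x)\,(\mu-\nu)(dx)=\int_0^1\Big(-\frac{a-b}u+\int\psi_u\,d\xi\Big)dt,
\end{equation}
because both sides have the same derivative in $z$ and vanish at $i\infty$.

Introduce the Poisson kernel $P_u(q)=\im u/(\pi|u-q|^2)$ and the operator
\[
\Tc\varphi(x)=\frac1{x^2}\int_0^x(\varphi(q)-\varphi(0))\,dq=\int_0^1(1-v)\,\varphi'(vx)\,dv .
\]
Then $\im\psi_u=\pi\Tc P_u$. From now on $z=y+ih$, with $0<h\le\Ec$. The imaginary part of \eqref{eq:log}, divided by $\pi$, is
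\begin{equation}\label{eq:Dh}
D_h(y)=\int_0^1\Big((a-b)P_u(0)+\int\Tc P_u\,d\xi\Big)dt .
\end{equation}
The left side of \eqref{eq:log} shows that $|D_h|\le1$ and that $D_h\to D$ almost everywhere as $h\to0$. For fixed $t$ and $q$, the function $y\mapsto P_u(q)$ is a probability density, namely the convolution of $\mu^t\uplus\delta_q$ with $P_{ih}$.

\medskip\noindent\textbf{Step II.} We prove \eqref{eq:Wp}. Write $D_h=D_h^\circ+D_h^\star$, where $D_h^\star=\int_0^1\int\Tc P_u\,d\rho_\star\,dt$.

For $s\in S'$ we have $\rho^t[J_s]\ge w_s/2$, so \eqref{eq:less1} gives $|u-s|\ge(w_s/2)^{1/2}-r\ge2r$. For $q\in J_s$, it follows that $|u-q|\ge r$ and $|u|\le C|u-q|$. Hence
\[
|P_u^{(n)}(q)|\le\frac{C\im u}{|u-q|^{n+2}}\le CP_u(0),\qquad q\in J_s,\quad0\le n\le3 .
\]
We now bound $\|\Tc P_u\|_{C^2(J_s)}$, using the first expression for $\Tc$ if $s\ne0$ and the second if $s=0$. With $L=1+\max_{s\in S}|s|$, Lemma \ref{lem:dec} gives
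\begin{equation}\label{eq:Dcirc}
|D_h^\circ(y)|\le C\Ec\int_0^1\Big(P_u(0)+\int_{-L}^LP_u(q)\,dq\Big)dt,\qquad\text{and so}\qquad\|D_h^\circ\|_{L^1}\le C\Ec .
\end{equation}
Let $f\in C_c^\infty(\R)$. The laws $\mu^t\uplus\delta_q$ with $|q|\le L$ have bounded second moments, so
\[
\limsup_{h\to0}\int|f'D^\circ_h|\,dy\le C\Ec\sup_{t,\,|q|\le L}\int|f'|\,d(\mu^t\uplus\delta_q)\le C\Ec\|f\|_\bullet .
\]
Next, $\int f'(y)\,\Tc P_u(x)\,dy=\Tc\Kc_{\mu^t}(f'*P_{ih})(x)$, which is bounded by $\|f''\|_\infty$ by Lemma \ref{lem:kernel}. Thus $|\int f'D_h^\star\,dy|\le C\Ec\|f\|_\bullet$. Since $\int f\,d(\mu-\nu)=\int f'D\,dy$, we conclude that $\Zc(\mu,\nu)\le C\Ec$, and Lemma \ref{lem:Z} yields \eqref{eq:Wp}. In the ordered case, the constants for $p=2$ again involve only $\Delta$ and $m_2[\mu]$.

\medskip\noindent\textbf{Step III.} We turn to $W_1(\mu,\nu)=\|D\|_{L^1}$. Suppose that $|u|\ge c_0>0$ for all $t$ and all $y$ in a set $I$. For $|x|\le c_0/2$ we have $|\Tc P_u(x)|\le CP_u(0)$ on $I$. For $|x|>c_0/2$ we have $\int_\R|\Tc P_u(x)|\,dy\le2/|x|$. Hence
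\begin{equation}\label{eq:away}
\int_I|D_h^\star|\,dy\le C(c_0)\,\Ec .
\end{equation}

If $\zeta>0$, this applies with $I=\R$. Indeed, $|u|>\zeta$ by \eqref{eq:less1} in the ordered case, and $|u|\ge2r$ by Step II otherwise. If $\zeta=0$ and $|u|\le r$, then $x\mapsto|u-x|^{-2}$ is bounded in each $C^2(J_s)$, and its $\rho_\nu$-integral is $\Delta[\R]+O(|u|)$. So \eqref{eq:less1} and \eqref{eq:dec} give
\begin{equation}\label{eq:crit}
t\int\frac{\rho_\star(dx)}{|u-x|^2}\le1-\Delta[\R]+C(|u|+\Ec).
\end{equation}
If $\Delta[\R]>1$, this forces $|u|\ge c$, and we may again take $I=\R$. In all these cases \eqref{eq:Dcirc}, \eqref{eq:away} and Fatou's lemma give $W_1(\mu,\nu)\le C\Ec$.

\medskip\noindent\textbf{Step IV.} It remains to treat the critical case $\zeta=0$, $\Delta[\R]=1$. Here
\[
u+A_\nu(u)=y_0+\gamma u^2+O(|u|^3)\qquad\text{for }|u|\le r,
\]
with $y_0,\gamma\in\R$. By \eqref{eq:crit} and the Cauchy--Schwarz inequality, $t|G_{\rho_\star}(u)|\le C\sqrt{\Ec(|u|+\Ec)}$. The remaining part of $B(u)$ is $O(\Ec)$ by \eqref{eq:dec}. Thus \eqref{eq:sub} gives
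\begin{equation}\label{eq:local}
|z-y_0-\gamma u^2|\le C\big(|u|^3+\sqrt{\Ec|u|}+\Ec\big)\qquad\text{if }|u|\le r.
\end{equation}
Put $\ell=|y-y_0|$. Since $\sqrt{\Ec|u|}\le|u|^2+\Ec^{2/3}$, we have $\ell\le C_1(|u|^2+\Ec^{2/3})$ when $|u|\le r$. With $\delta=2C_1\Ec^{2/3}$, it follows that
\[
|u|\ge c\min(1,\sqrt\ell)\qquad\text{for }\ell\ge\delta .
\]
The region $\ell\ge1$ is therefore covered by \eqref{eq:away}.

Consider the region $\delta\le\ell\le1$. Expanding the logarithm when $|x|\le|u|/2$, and bounding its imaginary part by $\pi$ otherwise, we find
\[
|\im\psi_u(x)|\le|\im u^{-2}|+C\min\Big(\frac{|x|}{|u|^3},\frac1{|x||u|}\Big).
\]
The second term has bounded integral in $y$, uniformly in $x$, since
\[
\int_0^\infty\min\big(|x|\ell^{-3/2},|x|^{-1}\ell^{-1/2}\big)\,d\ell=4\qquad(x\ne0).
\]
The first term is bounded where $|u|>r$. Where $|u|\le r$, we use \eqref{eq:local}, noting that $h\le\Ec\le C|u|^3$ in this region. If $\gamma\ne0$, imaginary parts give $|\im u^2|\le C(|u|^3+\sqrt{\Ec|u|})$, so
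\[
|\im u^{-2}|\le C\big(\ell^{-1/2}+\Ec^{1/2}\ell^{-7/4}\big).
\]
If $\gamma=0$, then $\ell\le C(|u|^3+\sqrt{\Ec|u|})$, so
\[
|u|^{-2}\le C\big(\ell^{-2/3}+\Ec^2\ell^{-4}\big).
\]
Both right sides have integral at most $C$ over $[\delta,1]$. Together with \eqref{eq:Dcirc} and Fatou's lemma, this proves $\int_{\ell\ge\delta}|D|\,dy\le C\Ec$.

For $\ell<\delta$, monotonicity of distribution functions gives
\[
|D(y)|\le|D(y-2\delta)|+|D(y+2\delta)|+\nu\big[[y_0-3\delta,y_0+3\delta]\big].
\]
The expansion of $u+A_\nu(u)$ shows that $|F_\nu(y_0+i\delta)|\ge c\sqrt\delta$. So the last term is at most $C\delta|G_\nu(y_0+i\delta)|\le C\sqrt\delta$. Hence $\int_{\ell<\delta}|D|\,dy\le C\Ec+C\delta^{3/2}\le C\Ec$, which completes the free case.

\subsection{The monotone case}

Let $\tilde\mu$ be the law with pair $(a,\rho_\mu-\rho_\star)$, and let $A_{\tilde\mu}=A_\mu-G_{\rho_\star}$. Choose $M$, depending only on $\nu$, so that $\tilde\mu$ and $\nu$ are supported in $[-M+3,M-3]$. Let $\Phi_t$ be the flow of $-A_\nu$, so that $F_\nu=\Phi_1$. We make three further choices.

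\begin{enumerate}
\item[(i)] The rational function $A_\nu$ has finitely many zeros. They are real, and $A_\nu'<0$ at each of them. Let $U$ be a union of disjoint open discs of radius less than one, centered at these zeros. We take the discs so small that $-A_\nu$ points strictly outwards on $\partial U$, and that the trajectories $\Phi_t(z)$, $0\le t\le1$, starting in $\overline U$ stay away from $S$.

\item[(ii)] If $\zeta>0$, put $V=\emptyset$. If $\zeta=0$, the real equation $\dot v=A_\nu(v)$, $v(0)=0$, has a solution on $[0,1]$, since the poles repel and $A_\nu$ is bounded at infinity. Put $y_0=v(1)$, so that $y_0=0$ if and only if $A_\nu(0)=0$. On a small disc $V$ centered at $y_0$, the maps $\Phi_t$, $0\le t\le1$, are holomorphic, real on $\R$, and stay away from $S$. Moreover $\Phi_1(y_0)=0$ and $\Phi_1'(y_0)>0$. Thus $\nu$ restricted to $V$ is an atom at $y_0$, and $F_\nu(V\cap\C^+)$ contains a half-disc centered at $0$. As $F_\nu$ is injective,
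\begin{equation}\label{eq:V}
|F_\nu(z)|\ge c|z-y_0|\ \text{ on }V\cap\C^+,\qquad|F_\nu(z)|\ge c\ \text{ on }\C^+\setminus V .
\end{equation}

\item[(iii)] We take $r$ so small that $\dist(\Phi_t(z),S)\ge4r$ for $z\in U\cup V$ and $0\le t\le1$, and that
\begin{equation}\label{eq:pole}
|(u-s)A_\nu(u)-w_s|\le w_s/2\qquad\text{for }s\in S,\ |u-s|\le2r .
\end{equation}
\end{enumerate}

Put $d(u)=\min(1,\dist(u,S))$ and $\dd(z)=d(F_\nu(z))$. Note that $|A_\nu|\le C/d$ on $\C\setminus S$.

\medskip\noindent\textbf{Step I.} We compare $\mu$ with $\tilde\mu$, by a continuous form of Lindeberg's replacement. By \eqref{eq:flow}, with $u_t=F_{\mu_t}(z)$,
\[
\frac d{dt}\,G_{\tilde\mu_{1-t}}(u_t)=-G'_{\tilde\mu_{1-t}}(u_t)\,G_{\rho_\star}(u_t).
\]
Integrating in $t$ and using \eqref{eq:dd}, we get
\begin{equation}\label{eq:duhamel}
\int f\,d(\mu-\tilde\mu)=\int_0^1\iint(\Kc_{\mu_t}f)[y,y,x]\,\tilde\mu_{1-t}(dy)\,\rho_\star(dx)\,dt
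\end{equation}
for $f=e_z$, and hence for all $f\in C_0^2(\R)$. By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:Zfar}
\Zc(\mu,\tilde\mu)\le C\Ec .
\end{equation}

Suppose now that $\zeta=0$ and $A_\nu(0)\ne0$. We claim that the probability measure $\bar\mu=\int_0^1\tilde\mu_t\,dt$ has a density bounded by $C$. On $\{|u|\le r\}$, the function $A_{\tilde\mu}$ is holomorphic, and it is bounded by $C$ together with its derivative. Also $A_{\tilde\mu}(0)$ is real, with $|A_{\tilde\mu}(0)|\ge c$. Hence, along $\tilde u_t=F_{\tilde\mu_t}(z)$,
\[
\frac d{dt}\Big(\chi(|\tilde u_t|/r)\arg\tilde u_t\Big)=-A_{\tilde\mu}(0)\,\im\frac1{\tilde u_t}+O(1),
\]
uniformly in $z\in\C^+$. Integration over $[0,1]$ gives $|\im G_{\bar\mu}|\le C$ on $\C^+$, which proves the claim.

Let $f\in C_c^\infty(\R)$ be $1$-Lipschitz. After a mollification that changes $f$ by at most $\Ec$, we have $\|f''\|_\infty\le C/\Ec$. By Lemma \ref{lem:kernel}, the integrand in \eqref{eq:duhamel} is then bounded by $C\min(\Ec^{-1},|x-y|^{-1})$. Integrating against $\bar\mu$ and $\rho_\star$, we obtain
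\begin{equation}\label{eq:W1far}
W_1(\mu,\tilde\mu)\le C\Ec\log(e/\Ec)\qquad\text{if }\zeta=0\text{ and }A_\nu(0)\ne0 .
\end{equation}

\medskip\noindent\textbf{Step II.} We compare the vector fields. In this step and the next, $\lambda$ is either $\mu$ or $\tilde\mu$, $A=A_\lambda$, and $u_t=F_{\lambda_t}(z)$. When $\lambda=\tilde\mu$, the terms containing $\rho_\star$ are omitted. We put $h=K\Ec$ and take $z=x+iy\in\Rc_h$. The constants in these two steps do not depend on $K\ge1$. We first choose $K$ large, and then require $\Ec$ to be small.

By \eqref{eq:dec}, if $\dist(u,S)\ge2r$ and $\im u\ge h$, then
\begin{equation}\label{eq:B}
|A(u)-A_\nu(u)|\le C\Ec+|G_{\rho_\star}(u)|\le C\Ec\Big(1+\frac1{\im u}\Big)\le\frac CK .
\end{equation}
Since $\im u_t\ge y\ge h$, this has three consequences for large $K$. First, the trajectories $u_t$, $0\le t\le1$, stay in a rectangle $\Omega=\{|\re u|\le M',\ h\le\im u\le M'\}$, with $M'\geq M$ depending only on $\nu$. Second, a trajectory that starts outside $U$ never enters $U$, by (i). Third, Gr\"onwall's inequality and (iii) give
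\begin{equation}\label{eq:gronwall}
|F_\lambda(z)-F_\nu(z)|\le C\Ec+C\int_0^1|G_{\rho_\star}(u_t)|\,dt\le r\qquad\text{for }z\in\Rc_h\cap(U\cup V).
\end{equation}
Indeed, the corresponding estimate for $|u_t-\Phi_t(z)|$ holds as long as this distance is at most $r$, and it keeps the distance below $C/K<r$.

Near $S$ the two fields need not be close, but their reciprocals are. We claim that
\begin{equation}\label{eq:recip}
\Big|\frac1{A(u)}-\frac1{A_\nu(u)}\Big|\le\frac{C\Ec}{\im u}\qquad\text{for }u\in\Omega\setminus U .
\end{equation}
If $\dist(u,S)\ge2r$, then $|A_\nu(u)|\ge c$, and \eqref{eq:B} applies. If $|u-s|\le2r$, write $A=1/n+k$ and $A_\nu=1/n_0+k_0$, where $n=1/G_{\rho_s}(u)$ and $n_0=(u-s)/w_s$. By \eqref{eq:maassen} and \eqref{eq:dec},
\[
|n-n_0|+|k-k_0|\le C\Ec/\im u\le C/K .
\]
The numbers $n_0,k_0$ are bounded, and $|1+n_0k_0|\ge\frac12$ by \eqref{eq:pole}. Since $1/A=n/(1+nk)$, the claim follows.

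\medskip\noindent\textbf{Step III.} We prove that
\begin{equation}\label{eq:key}
|F_\lambda(z)-F_\nu(z)|\le\frac{C_2\,\Ec\log(e/y)}{\dd(z)}\qquad\text{for }z\in\Rc_h\setminus U .
\end{equation}
Let $H$ be the primitive of $1/A-1/A_\nu$ on $\C^+$ with $H(iM')=0$. It is the difference of the Koenigs functions of the two flows. A point $u\in\Omega\setminus U$ is joined to $iM'$, within $\Omega\setminus U$, by a vertical segment and a horizontal one. So \eqref{eq:recip} gives $|H(u)|\le C\Ec\log(eM'/\im u)$. Therefore $\theta_t=H(u_t)$ satisfies
\[
|\theta_t-\theta_{t'}|\le\Theta:=C\Ec\log(e/y)\qquad\text{and}\qquad\dot\theta_t=\frac{A(u_t)-A_\nu(u_t)}{A_\nu(u_t)} .
\]
The curve $v_t=\Phi_{1-t}(u_t)$ joins $v_0=F_\nu(z)$ to $v_1=F_\lambda(z)$. By \eqref{eq:flow},
\begin{equation}\label{eq:v}
\dot v_t=\Phi_{1-t}'(u_t)\big(A_\nu(u_t)-A(u_t)\big)=-A_\nu(v_t)\,\dot\theta_t .
\end{equation}

Let $d_*=d(v_{t_*})$ be the maximum of $d(v_t)$ on $[0,1]$. On the disc of radius $d_*/2$ centered at $v_{t_*}$ we have $|A_\nu|\le C_3/d_*$. So the holomorphic equation $\Psi'=-A_\nu(\Psi)$, $\Psi(0)=v_{t_*}$, has a solution for $|\theta|<d_*^2/(2C_3)$, and $|\Psi(\theta)-\Psi(0)|\le C_3|\theta|/d_*$.

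If $\Theta<d_*^2/(2C_3)$, uniqueness for \eqref{eq:v} gives $v_t=\Psi(\theta_t-\theta_{t_*})$, and so $|v_1-v_0|\le2C_3\Theta/d_*$. Otherwise $d_*^2\le2C_3\Theta\le C\Ec\log(e/\Ec)<r^2$. The connected curve $v_t$ then stays within $d_*$ of a single point of $S$, and $|v_1-v_0|\le2d_*\le4C_3\Theta/d_*$. Since $d_*\ge\dd(z)$, this proves \eqref{eq:key}.

For $\lambda=\tilde\mu$, the bound \eqref{eq:gronwall} is $C\Ec$. So in that case \eqref{eq:key} holds on all of $\Rc_h$.

\medskip\noindent\textbf{Step IV.} We show that $\dd$ is rarely small. More precisely, on $\Rc=\{|x|\le M,\ 0<y\le1\}$,
\begin{equation}\label{eq:geom}
\dd(z)^2\ge cy\qquad\text{and}\qquad\operatorname{area}\{z\in\Rc:\dd(z)\le q\}\le Cq^4\quad\text{for all }q>0 .
\end{equation}
In particular, $1/\dd\in L^\beta(\Rc)$ for every $\beta<4$.

By \eqref{eq:pole}, while $|\Phi_t(z)-s|\le2r$, the time derivative of $(\Phi_t(z)-s)^2$ has modulus at most $3w_s$ and real part at most $-w_s$. Take $t_s\in(0,1]$ with $3w_st_s\le r^2$. If $|z-s|^2\le w_st_s/2$, the trajectory stays in this disc up to time $t_s$, and $\re\big((\Phi_{t_s}(z)-s)^2\big)\le-w_st_s/2$. Hence
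\[
\im F_\nu(z)\ge\im\Phi_{t_s}(z)\ge(w_st_s/2)^{1/2}.
\]
It follows that there is $c_1\in(0,r)$ such that $\dd(z)\le c_1$ implies $d(z)\ge c$. For such $z$, \eqref{eq:flow}, \eqref{eq:pole} and \eqref{eq:pick} give
\[
\frac c{\dd(z)}\le\frac{|A_\nu(F_\nu(z))|}{|A_\nu(z)|}=|F_\nu'(z)|\le\frac{\dd(z)}y .
\]
This proves the first claim. For $q\le c_1$, the injective map $F_\nu$ sends $\{\dd\le q\}$ into a set of area at most $Cq^2$, with Jacobian at least $cq^{-2}$. This proves the second claim, which is trivial for $q>c_1$.

\medskip\noindent\textbf{Step V.} We prove \eqref{eq:Wp}. By \eqref{eq:key} and $y|G_{\tilde\mu}|\le1$,
\[
y\,|G_{\tilde\mu}-G_\nu|\le|G_\nu|\,|F_{\tilde\mu}-F_\nu|\le C\Ec\log(e/y)\,\frac{|G_\nu|}{\dd}\qquad\text{on }\Rc_h .
\]
By Jensen's inequality, the Cauchy transforms of probability measures are uniformly bounded in $L^{3/2}(\Rc)$. Also $1/\dd\in L^{7/2}(\Rc)$ and $\log(e/y)\in L^{21}(\Rc)$. By H\"older's inequality, the right side has integral at most $C\Ec$.

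Fix a smooth cutoff $0\le\varphi\le1$ that equals $1$ on $[-M+2,M-2]$ and is supported in $[-M+1,M-1]$. Applying \eqref{eq:HS2} to $(f-f(0))\varphi$ gives $\Zc(\tilde\mu,\nu)\le C\Ec$. With \eqref{eq:Zfar}, we get $\Zc(\mu,\nu)\le C\Ec$. Lemma \ref{lem:Z} yields \eqref{eq:Wp}, and also \eqref{eq:tail} with $L=M-3$. The same cutoff, \eqref{eq:tail} and \eqref{eq:HS1} now give
\begin{equation}\label{eq:W1area}
W_1(\lambda,\nu)\le C\Ec+C\int_{\Rc_h}\frac{|F_\lambda-F_\nu|}{|F_\lambda|\,|F_\nu|}\,dx\,dy,\qquad\lambda\in\{\mu,\tilde\mu\}.
\end{equation}

\medskip\noindent\textbf{Step VI.} Suppose $\zeta=0$ and $A_\nu(0)\ne0$, and take $\lambda=\tilde\mu$. By \eqref{eq:key} and \eqref{eq:geom}, $|F_{\tilde\mu}-F_\nu|\le C\Ec^{1/2}\log(e/\Ec)$ on $\Rc_h$. Outside $V$, the denominator in \eqref{eq:W1area} is therefore bounded below, by \eqref{eq:V}. By \eqref{eq:key}, this region contributes at most $C\Ec$.

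On $V$, \eqref{eq:gronwall} gives $|F_{\tilde\mu}-F_\nu|\le C\Ec\le h/2\le|F_\nu|/2$, since $K$ is large. By \eqref{eq:V}, the integrand is at most $C\Ec|z-y_0|^{-2}$, whose integral over $\Rc_h$ is at most $C\Ec\log(e/\Ec)$. Together with \eqref{eq:W1far}, this proves $W_1(\mu,\nu)\le C\Ec\log(e/\Ec)$.

\medskip\noindent\textbf{Step VII.} Finally, suppose $\zeta>0$, and take $\lambda=\mu$. Now $0\in S$, so $|F_\nu|\ge\dd$. Put $Y=2C_2\Ec\log(e/\Ec)$. We split $\Rc_h$ into three parts.

On $U$, we have $|F_\nu|\ge4r$ and $|F_\mu|\ge3r$. By \eqref{eq:gronwall}, the integrand in \eqref{eq:W1area} is at most
\[
C\Ec+C\int_0^1\int|G_{\mu_t\uplus\delta_q}(z)|\,\rho_\star(dq)\,dt .
\]
Its integral over $\Rc$ is at most $C\Ec$.

Outside $U$, where $\dd^2\ge Y$, \eqref{eq:key} gives $|F_\mu-F_\nu|\le\dd/2$, and so $|F_\mu|\ge\dd/2$. The integrand is at most $C\Ec\log(e/y)\,\dd^{-3}$. By Step IV and H\"older's inequality, its integral is at most $C\Ec$.

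The remaining set lies in $\{\dd^2<Y\}$. By \eqref{eq:geom}, its area is at most $CY^2$, and its points satisfy $y\le CY\le\Ec^{1/2}$. For such a point $z$, the point $z'=x+i\Ec^{1/2}$ is outside $U$ and has $\dd(z')^2\ge c\Ec^{1/2}\ge Y$. So $|F_\mu(z')|\ge c\Ec^{1/4}$. By \eqref{eq:pick}, the function $y\mapsto|F_\mu(x+iy)|/y$ is non-increasing. Hence
\[
|F_\mu(z)|\ge y\,\Ec^{-1/2}|F_\mu(z')|\ge c\,\Ec^{3/4}.
\]
Also $|F_\nu(z)|\ge c\Ec^{1/2}$, by \eqref{eq:geom}. The integrand equals $|G_\mu-G_\nu|$, so this set contributes at most $CY^2\Ec^{-3/4}\le C\Ec$. Thus $W_1(\mu,\nu)\le C\Ec$, and Theorem \ref{thm:main} is proved. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

When $\omega(\eps)=\eps$, part (a) follows from the pair $(b+\eps,\rho_\nu)$, for which $W_1(\mu,\nu)\ge\eps=\Ec$. In all the other examples $a=b$. In Steps I--III we take $\rho_\mu=\rho_\nu+\eps\tau$, for a fixed compactly supported measure $\tau\ne0$ and $\eps\to0$. Then $\zeta\le\sigma$, and $\Ec$ is a constant multiple of $\eps$. We use the inequality
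\begin{equation}\label{eq:lower}
W_1(\mu,\nu)\ge(\im z)^2\,|G_\mu(z)-G_\nu(z)|,
\end{equation}
which holds because $\|e_z'\|_\infty=(\im z)^{-2}$.

\medskip\noindent\textbf{Step I.} Consider the classical case with $\zeta=0$, the free case with $\zeta=0$ and $\Delta[\R]<1$, and the Boolean case. In each of them $\nu$ has an atom, say of mass $\alpha$ at $y_0$. In the first, $\nu$ is a shifted compound Poisson law. In the second, $u+A_\nu(u)$ has positive derivative at $0$, so $F_\nu$ has a simple zero at $A_\nu(0)$. In the third, $G_\nu$ is rational.

Let $z=y_0+i\delta\sqrt\eps$ with $0<\delta\le1$, so that $|G_\nu(z)|\ge\alpha/(\delta\sqrt\eps)$. Take $\tau=\delta_0$ in the first two cases and $\tau=\delta_{y_0}$ in the third. Then $|G_\mu(z)|\le C/\sqrt\eps$, with $C$ absolute. This follows, respectively, from the boundedness of the Cauchy transform of a normal law, from \eqref{eq:less1}, and from $\im F_\mu(z)\ge\eps/\im z$. For a small fixed $\delta$, \eqref{eq:lower} gives $W_1(\mu,\nu)\ge c\sqrt\eps$.

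\medskip\noindent\textbf{Step II.} Let $\circledast=\rhd$, $\zeta=0$ and $A_\nu(0)=0$. Take $\tau=\delta_0$ and $z=i\sqrt\eps$, and put $\gamma=\Delta[\R]>0$. As $\eps\to0$, the curves $F_{\mu_t}(z)/\sqrt\eps$ and $\Phi_t(z)/\sqrt\eps$ converge to the solutions of $\dot v=\gamma v-1/v$ and $\dot v=\gamma v$ with $v(0)=i$. At time one, the squares of these solutions are $-e^{2\gamma}-(e^{2\gamma}-1)/\gamma$ and $-e^{2\gamma}$. Thus $|G_\mu(z)-G_\nu(z)|\ge c/\sqrt\eps$, and \eqref{eq:lower} gives $W_1(\mu,\nu)\ge c\sqrt\eps$.

\medskip\noindent\textbf{Step III.} Let $\circledast=\rhd$, $\zeta=0$ and $A_\nu(0)\ne0$, and let $V$ and $y_0$ be as in (ii) above. Let $\tau$ be Lebesgue measure on $[-T,T]$, with $T$ so large that $|\Phi_t|\le T/2-1$ on $V$ for $0\le t\le1$. On $\{|u|\le T/2\}\cap\C^+$, the function $G_\tau$ is bounded and $\im G_\tau\le-\pi/2$. By Gr\"onwall's inequality, for $z\in V\cap\C^+$ the trajectory $F_{\mu_t}(z)$ stays within $C\eps$ of $\Phi_t(z)$. Hence
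\[
|F_\mu(z)|\le C(|z-y_0|+\eps)\qquad\text{and}\qquad\im F_\mu(z)\ge\pi\eps/2 .
\]
By Stieltjes inversion, $\mu(dx)\ge c\eps(|x-y_0|+\eps)^{-2}dx$ on $V\cap\R$. Since $y_0$ is isolated in the support of $\nu$,
\[
W_1(\mu,\nu)\ge\int\dist(x,\operatorname{supp}\nu)\,\mu(dx)\ge c\,\eps\log(e/\eps).
\]

\medskip\noindent\textbf{Step IV.} Let $\circledast=\ast$ and $\zeta>0$. For small $h>0$, split each atom of $\Delta$ between the two neighboring points of $h\mathbb Z$, preserving its mass and barycenter. Call the result $\Delta_h$, and take
\[
\sigma=0\qquad\text{and}\qquad\eta=\Delta_h+\frac{\zeta^2}{2h^2}(\delta_h+\delta_{-h}).
\]
Taylor's formula gives $\Ec\le Ch^2$. The law $\mu$ is carried by a translate of $h\mathbb Z$. As $\nu$ has a density, the $\nu$-average of the distance to this lattice is $(\frac14+o(1))h$. So $W_1(\mu,\nu)\ge ch\ge c\,\Ec^{1/2}$, and (a) is proved.

\medskip\noindent\textbf{Step V.} We prove (b). Let $\circledast\ne\ast$, and let $\nu$ be supported in $[-L,L]$. Take $\rho_\mu=\rho_\nu+\eps\delta_T$ with $T\ge1$. Then $\Ec\le N\eps T^{N-2}$, and the moment-cumulant formula gives
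\[
m_{N+2}[\mu]-m_{N+2}[\nu]\ge\eps\,(T^N-CT^{N-1})-C_T\,\eps^2,
\]
with $C$ independent of $T$. Fix $\varphi\in C_c^\infty(\R)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-L-1,L+1]$. Section \ref{sec:proof} shows that $\Zc(\mu,\nu)\le C\Ec$, so $|\int x^{N+2}\varphi\,d(\mu-\nu)|\le C\eps T^{N-2}$ for small $\eps$. For a large fixed $T$, it follows that $\int x^{N+2}(1-\varphi)\,d\mu\ge\eps$ when $\eps$ is small. The supports of these laws $\mu$ are uniformly bounded. Hence $\mu[\{|x|>L+1\}]\ge c\eps$, and $W_p(\mu,\nu)^p\ge c\,\Ec$.

For $\circledast=\ast$, take $\rho_\mu=\rho_\nu+\eps T^2\delta_T$ with $T=\eps^{-\beta}$ and $0<\beta<1/N$. Then $\Ec\le N\eps^{1-N\beta}$ and $\mu[(T/2,\infty)]\ge c\eps$. On the other hand, $\nu[(T/4,\infty)]=o(\eps)$, because $\nu$ has moments of all orders. So $W_p(\mu,\nu)^p\ge c\eps\ge c\,\Ec^{1/(1-N\beta)}$, and it suffices to take $\beta$ small.

\medskip\noindent\textbf{Step VI.} We prove (c). Let $\rho=\sum_{j=1}^kw_j\delta_{s_j}$ have $k$ distinct atoms, and fix $T$ outside its support. The map from the $2k$ weights and positions to the moments of orders $0,\dots,2k-1$ has non-zero Jacobian, namely a confluent Vandermonde determinant times $\prod_jw_j$. By the inverse function theorem, for small $\eps>0$ there is a positive $k$-atomic measure $\rho_\eps$ such that $\rho_\eps+\eps\delta_T$ and $\rho$ have the same moments of these orders. (For $k=0$ there is nothing to check.)

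For the first claim, apply this to $\rho=x^2\Delta(dx)$ and add $\zeta^2\delta_0$. For the second, apply it to $\rho=\rho_\nu$, which has $m+1$ atoms. In both cases the conclusion follows from \eqref{eq:cum}. \qed

\end{document}
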